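\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\var}{\mathrm{Var}\,}
\newcommand{\alphb}{\mathcal{A}}
\newcommand{\sg}{\widehat{\sigma}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\convd}{\stackrel{\mathcal{D}}{\longrightarrow}}

\begin{document}

\title{Change-point testing using string matching:\\ the null law of the longest-match graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Link each position of a string of length $n$ to a place where its longest repeat occurs. Johnson, Sejdinovic, Cruise, Ganesh and Piechocki proposed to find change-points by counting the links that cross a given time, and analysed these counts in a toy model with independent links. We obtain a null law for the true links. Split the string into about $n^{1/3}$ blocks and ignore links inside a block. For every non-constant stationary finite-alphabet source whose $\beta$-mixing coefficients are $O(k^{-p})$ with $p>1$, the centred crossing counts, divided by a scale read off from the graph, converge to a time-changed Brownian bridge. This gives a linear-time test with a closed-form $p$-value, which needs no model, word length or resampling. The test is consistent against a change between any two distinct ergodic sources, provided one of them has positive entropy. For every $p<1$ the Brownian limit can fail. The same limit holds for the Euclidean nearest neighbour graph of fixed-length windows of a real-valued series, under the same mixing condition and a bound on the conditional density.
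\end{abstract}

\section{Introduction and notation}

Let $x=x_1^n$ be a string over a finite alphabet $\alphb$, produced by a source about which we know nothing. Before locating a change in the source, we need to know whether there is one. This requires a statistic that reacts to any kind of change, and whose law in the absence of change does not depend on the source.

Johnson, Sejdinovic, Cruise, Ganesh and Piechocki \cite{johnson} introduced a natural object for this purpose, which they call Graph Model A.

\begin{definition}\label{def:graph}
Given finite words $(y_i)_{i\in I}$, let $s(i,j)$ be the length of the longest common prefix of $y_i$ and $y_j$. Let $S_i$ be the set of $j\neq i$ that maximise $s(i,j)$. Independently for each $i$, choose $T_i$ uniformly from $S_i$ and draw a link $i\to T_i$. The \emph{match graph} of $x$ is the case $y_i=x_i^n$, $1\le i\le n$. Its match lengths are $L_i=1+\max_{j\ne i}s(i,j)$.
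\end{definition}

Few links should cross a change-point. The CRECHE estimator of \cite{johnson} is therefore built from the processes
\[
\psi_{LR}(j)=\frac{\#\{i\le j<T_i\}}{n-j}-\frac jn,\qquad
\psi_{RL}(j)=\frac{\#\{T_i\le j<i\}}{j}-\frac{n-j}{n}.
\]
Their fluctuations in the absence of change are described in \cite[Lemma 5.2 and Theorem A.1]{johnson}, under the assumption that the $T_i$ are independent and uniform. True links are not independent, even for an IID source. Adjacent positions often have adjacent targets, links are often reciprocated, and each link depends on the whole string. We prove a limit theorem for the true links of a dependent source, using the following statistic.

\begin{definition}\label{def:stat}
Fix $\eta>0$ and integers $K=K_n\ge4$ with $n^{\eta}\le K\le n^{1/2-\eta}$, for example $K=\lfloor n^{1/3}\rfloor$. Discard fewer than $K$ final symbols, so that $n=Kb$, and split the positions into $K$ blocks of length $b$. For $u\ne v$ let $W_{uv}$ be the number of links with one end in block $u$ and the other in block $v$, and let $W_{uu}=0$. Define $\wt W_{uu}=0$ and
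\begin{equation}\label{eq:centre}
\wt W_{uv}=W_{uv}-\frac{W_{u\cdot}+W_{v\cdot}}{K-2}+\frac{W_{\cdot\cdot}}{(K-1)(K-2)}\qquad(u\ne v),
\end{equation}
where a dot denotes summation. With $t_k=k/K$, put
\[
Q(k)=\sum_{u<v\le k}\wt W_{uv},\qquad \sg^2=\sum_{u<v}\wt W_{uv}^2,\qquad
Z_n=\max_{0\le k\le K}\frac{Q(k)}{\sg\,(t_k^2+(1-t_k)^2)},
\]
reading $0/0$ as $0$. The $p$-value is $P_n=\exp(-2Z_n^2)$.
\end{definition}

Cut the string after block $k$, and put $k'=K-k$. Among links that join different blocks, let $M_L$ lie to the left of the cut, $M_R$ lie to the right, and $M_C$ cross it. Summing \eqref{eq:centre} gives
\begin{equation}\label{eq:Q}
Q(k)=\frac{k'(k'-1)M_L+k(k-1)M_R-(k-1)(k'-1)M_C}{(K-1)(K-2)}.
\end{equation}
For comparison, with $t=j/n$,
\[
\sum_i(\I(i\le j)-t)(\I(T_i\le j)-t)=-n\left((1-t)^2\psi_{LR}(j)+t^2\psi_{RL}(j)\right).
\]
So $Q(k)$ is this combination of the two CRECHE processes at $j=kb$, with links inside blocks removed and the coefficients adjusted by $O(1/K)$ to allow for their removal. The links can be drawn from a suffix tree, and $K^2\le n$, so $P_n$ takes $O(n)$ time to compute.

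For a stationary source $X$, let $\beta(k)$ be the expected total variation distance between the conditional law of $(X_t)_{t\ge k}$ given $(X_t)_{t\le0}$ and its unconditional law. Set $\beta(0)=1$. These coefficients decay exponentially for irreducible aperiodic Markov chains of any finite order, and for functions of such chains. Our main result needs much less.

\begin{theorem}\label{thm:main}
Let $X$ be a non-constant stationary source on a finite alphabet, with $\beta(k)=O(k^{-p})$ for some $p>1$. Then, in the Skorokhod space $D[0,1]$,
\begin{equation}\label{eq:main}
\frac{Q(\lfloor Kt\rfloor)}{\sg\,(t^2+(1-t)^2)}\;\convd\; B^\circ\!\left(\frac{t^2}{t^2+(1-t)^2}\right),
\end{equation}
where $B^\circ$ is a standard Brownian bridge. In particular $\pr(P_n\le\alpha)\to\alpha$ for every $\alpha\in(0,1)$. Further, $\sg^2\ge(1-o_\pr(1))n$, and $\sg^2=O_\pr(n^{1+\kappa})$ for every $\kappa>1/(1+p)$.
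\end{theorem}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

The same choice of $K$ works for all these sources, so the user need not know $p$ or the length of the memory. The test has power without any mixing assumption.

\begin{theorem}\label{thm:power}
Fix $\gamma\in(0,1)$. Let the first $\lfloor n\gamma\rfloor$ symbols come from $\mu_1$ and the rest from $\mu_2$, where $\mu_1\ne\mu_2$ are stationary ergodic sources on $\alphb$, at least one of which has positive entropy. The two parts may depend on each other. Then
\[
\pr\left(P_n\le e^{-\gamma^4(1-\gamma)^4K}\right)\to1 .
\]
\end{theorem}
\begin{proof} See Section \ref{sec:change}. \end{proof}

The critical mixing exponent for \eqref{eq:main} is exactly $1$.

\begin{theorem}\label{thm:sharp}
For every $p<1$ there is a non-constant stationary source on three letters, with $\beta(k)=O(k^{-p})$, for which \eqref{eq:main} fails with $K=\lfloor n^{1/3}\rfloor$.
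\end{theorem}
\begin{proof} See Appendix \ref{app:sharp}. \end{proof}

In Section \ref{sec:real} we extend Theorem \ref{thm:main} to real-valued data.

Throughout, logarithms are natural, and $C$ is a constant that may depend on the source and change from line to line. We write `whp' for `with probability tending to one'. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_\op$ the operator norm.

\section{Change-point literature review}

Tests that count the edges of a similarity graph go back to Friedman and Rafsky \cite{friedman}. Nearest neighbour versions were studied by Schilling \cite{schilling} and Henze \cite{henze}. Chen and Zhang \cite{chenzhang} turned such counts into change-point scans; see \cite{song} for a recent survey.

The closest limit theorem to ours is due to Chu and Chen \cite{chuchen}. In fact $Q$ is their centred weighted edge-count statistic, applied to the multigraph on blocks, and the Gaussian process in \eqref{eq:main} is a rescaling of their limit. Their theorem concerns the permutation distribution, which is the correct null law for exchangeable observations. The suffixes of a string are not exchangeable, since they overlap.

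For locally dependent data, Chen \cite{chen} replaces permutations of observations by circular permutations of blocks, and derives limits under that resampling distribution. Theorem \ref{thm:main} concerns the law of the statistic under the source itself. We have not found an earlier null limit theorem for the crossing counts of the match graph, even for IID sources.

Other tests for dependent data begin with a chosen feature, such as a mean or a marginal distribution function. They are calibrated by a block bootstrap \cite{sharipov} or by self-normalisation \cite{shao,zhangshao}. They are not designed to see changes that preserve the chosen feature. Theorem \ref{thm:power} covers sources that agree on all words up to any given length.

Ryabko and Ryabko \cite{ryabko2} estimate a change-point between arbitrary ergodic sources, given that one is present. Deciding whether one is present is harder: Ryabko \cite{ryabko} shows that no procedure can consistently decide whether two ergodic sources are the same. This is why we restrict the null hypothesis while leaving the alternative almost free.

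The centring \eqref{eq:centre} is the $U$-centring of Sz\'ekely and Rizzo \cite{szekely}. Ignoring neighbours that are close in time is an idea of Theiler \cite{theiler}. Our use of martingales and Doob's inequality for crossing counts follows \cite{johnson}.

\section{Match lengths and match positions}\label{sec:match}

We need four facts about match graphs. The first says that no small set of positions attracts many links, whatever the words are. It plays the role of Stone's lemma \cite{stone} for Euclidean neighbours.

\begin{lemma}\label{lem:degree}
For any family of at most $n$ words and any non-empty set $J$ of indices,
\[
\ep\,\#\{i:T_i\in J\}\le2|J|\left(1+\log(n/|J|)\right).
\]
With probability at least $1-n^{-2}$, all in-degrees are at most $\Delta:=20(1+\log n)$.
\end{lemma}
\begin{proof}
The set $S_i^+=S_i\cup\{i\}$ consists of all indices whose word begins with a certain prefix. Hence any two of these sets are nested or disjoint. Put $f_i=|J\cap S_i^+|/|S_i^+|$, so that $\pr(T_i\in J)\le2f_i$. The maximal sets $S_i^+$ with $f_i>\lambda$ are disjoint, and they cover $\{i:f_i>\lambda\}$. That set therefore has at most $|J|/\lambda$ elements, and
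\[
\sum_if_i\le\int_0^1\min(n,|J|/\lambda)\,d\lambda=|J|(1+\log(n/|J|)).
\]
Each in-degree is thus a sum of independent indicators with mean at most $\Delta/10$. By Chernoff's bound it exceeds $\Delta$ with probability at most $(e/10)^\Delta\le n^{-3}$.
\end{proof}

To compare graphs, take independent uniform variables $V_{ij}$, independent of everything else. Let $T_i$ be the $j\ne i$ that maximises $(s(i,j),V_{ij})$ in lexicographic order. This realises Definition \ref{def:graph}, and we use the same $V_{ij}$ for all graphs.

\begin{lemma}\label{lem:compare}
\begin{enumerate}
\item A link $i\to j$ remains a link when we pass to a subfamily of words that contains $i$ and $j$.
\item Suppose that two graphs have the same indices, and the same values $s(i,j)$, outside a set $J$. Then each $i\notin J$ has the same target in both, unless one of its two targets lies in $J$. If all in-degrees are at most $\Delta$, the graphs differ in at most $6\Delta|J|$ links.
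\end{enumerate}
\end{lemma}
\begin{proof}
A maximiser over a set is a maximiser over any subset that contains it. This proves the first part and, applied to the complement of $J$, the second.
\end{proof}

By \eqref{eq:Q}, and because \eqref{eq:centre} is an orthogonal projection, adding or removing one link changes $\sg$ and each $Q(k)$ by $O(1)$.

Next we bound the match lengths.

\begin{lemma}\label{lem:tail}
If $X$ is stationary and non-constant, and $\beta(k)\to0$, then for all $n\ge2$, $i\le n$ and $d\ge1$,
\[
\pr(L_i>d)\le C(\log n)\,\beta\!\left(\left\lfloor\frac{d}{C\log n}\right\rfloor\right)+n^{-2}.
\]
\end{lemma}
\begin{proof}
There is a $\rho<1$ with $\pr(X_0=a)\le\rho$ for every letter $a$, and $\pr(X_0=X_r)\le\rho$ for every $r\ge1$. Indeed, mixing rules out periodicity and gives $\pr(X_0=X_r)\to\sum_a\pr(X_0=a)^2<1$.

Put $\rho'=(1+\rho)/2$, and let $m=O(\log n)$ satisfy $(\rho')^m\le n^{-3}/2$. We may assume $h:=\lfloor d/2m\rfloor\ge1$. If $L_i>d$, then the word $X_i^{i+d-1}$ has an earlier or a later copy. The coefficients $\beta$ are unchanged by time reversal, so it suffices to treat an earlier copy. In that case, for some $1\le r<n$,
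\begin{equation}\label{eq:equal}
X_{t_l}=X_{t_l-r}\quad\text{for } t_l=i-1+2hl,\quad 1\le l\le m .
\end{equation}

Let $\delta(t)$ be the total variation distance between the conditional law of $(X_s)_{s\ge t+h}$ given $(X_s)_{s\le t}$ and its unconditional law. Let $E$ be the event that the $2m$ variables $\delta(t_l-h)$ and $\delta(t_l-2h)$ are all at most $(1-\rho)/2$. Markov's inequality gives $\pr(E^c)\le Cm\beta(h)$.

If $r\le h$, the $l$th equality in \eqref{eq:equal} has conditional probability at most $\rho+\delta(t_l-2h)$ given the past at time $t_l-2h$. If $r>h$, it has conditional probability at most $\rho+\delta(t_l-h)$ given the past at time $t_l-h$. In both cases that past determines the earlier equalities. So for each $r$, the probability that $E$ and \eqref{eq:equal} both hold is at most $(\rho')^m$. Now sum over $r$.
\end{proof}

Finally, most links are long. We use the theorem of Ornstein and Weiss \cite{ornstein} (see \cite[Section II.5]{shields}). It states that for an ergodic source of entropy $H$, the return time $R_k=\min\{r\ge1:X_{r+1}^{r+k}=X_1^k\}$ satisfies $k^{-1}\log R_k\to H$ almost surely.

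\begin{lemma}\label{lem:long}
Suppose that a fixed interval of $x$ is a sample from an ergodic source of entropy $H>0$. For every $\delta\in(0,1)$, only $o_\pr(n)$ positions $i$ of this interval have $|T_i-i|\le n^{1-\delta}$.
\end{lemma}
\begin{proof}
Take $k=\lfloor(1-\delta/2)(\log n)/H\rfloor$. Then $n^{1-\delta}<R_k\le n^{1-\delta/4}$ whp. So for all but $o_\pr(n)$ positions of the interval, the word of length $k$ next occurs inside the interval, at a distance in this range. By pairing consecutive occurrences, we see that only $o_\pr(n)$ positions have a previous occurrence within distance $n^{1-\delta}$. Each remaining position has a match of length $k$, but has none within distance $n^{1-\delta}$.
\end{proof}

Lemma \ref{lem:long} applies to the sources of Theorem \ref{thm:main}. They are ergodic because they are mixing. If one had zero entropy, its future would be a function of its past, and $\beta(k)$ would not tend to zero.

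\section{Sources with a change-point}\label{sec:change}

\begin{proof}[Proof of Theorem \ref{thm:power}]
We first show that only $o_\pr(n)$ links cross the change-point. Fix a small $\delta>0$. Some word has different probabilities under $\mu_1$ and $\mu_2$. Applying the ergodic theorem to its frequency gives a length $r$ and a set $F\subset\alphb^r$ with $\mu_1(F)>1-\delta$ and $\mu_2(F)<\delta$.

Let $J$ consist of the positions $i$ for which the word $x_i^{i+r-1}$
\begin{itemize}
\item starts before the change and is not in $F$, or
\item starts after the change and is in $F$, or
\item occurs only once, or runs past the end of $x$.
\end{itemize}
Then $\ep|J|\le\delta n+2r+|\alphb|^r$. If $i\notin J$, then $i$ and $T_i$ start the same word of length $r$. If also $T_i\notin J$, they therefore lie on the same side of the change. By Lemma \ref{lem:degree} and Jensen's inequality, the expected number of crossing links is at most $Cn\delta\log(1/\delta)$ for large $n$. Since $\delta$ is arbitrary, the claim follows.

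Take $k=\lfloor\gamma K\rfloor$. Moving the cut from the change-point to $kb$ affects $O_\pr(b\Delta)$ links, so $M_C=o_\pr(n)$. Suppose that $\mu_1$ has positive entropy. Since $b\le n^{1-\eta}$, Lemma \ref{lem:long} gives $M_L=\gamma n-o_\pr(n)$. By \eqref{eq:Q}, $Q(k)\ge\gamma(1-\gamma)^2n-o_\pr(n)$. If instead $\mu_2$ has positive entropy, the same holds with the constant $\gamma^2(1-\gamma)$. In both cases $Q(k)\ge\gamma^2(1-\gamma)^2n$ whp.

Every position sends out one link, so $W_{uv}\le2b$. Hence $\sg^2\le\sum_{u<v}W_{uv}^2\le2bn=2n^2/K$. It follows that $2Z_n^2\ge\gamma^4(1-\gamma)^4K$ whp.
\end{proof}

\section{Sources without a change-point}\label{sec:null}

Our plan is to replace the string by independent pieces, whose order is then uniformly random. We use the maximal coupling of Goldstein \cite{goldstein} and Berbee \cite{berbee} (see \cite[Chapter 5]{rio}). Let $Y=(Y_1,\dots,Y_\ell)$ and $Y^-$ be random elements of Polish spaces. The theorem gives a copy $Y'$ of $Y$, independent of $Y^-$, with the following property. For every $k$ at once, $\pr(Y_k^\ell\ne (Y')_k^\ell)$ equals the $\beta$-mixing coefficient between $Y^-$ and $Y_k^\ell$.

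\begin{lemma}\label{lem:couple}
Let $X$ be stationary, and let $I_1<\dots<I_m$ be disjoint intervals of length $\ell$. There are independent words $X'_1,\dots,X'_m$, each distributed as $X_1^\ell$, with the following property. If $\tau_u$ is the last place at which $X_u'$ differs from the restriction of $X$ to $I_u$ (with $\tau_u=0$ if they agree), then $\pr(\tau_u\ge k)\le\beta(k)$ for all $k\ge1$.
\end{lemma}
\begin{proof}
Apply the theorem with $Y$ equal to $X$ on $I_u$, and $Y^-$ equal to $X$ before $I_u$. Draw $X'_u$ from the resulting conditional law given $(Y^-,Y)$, using fresh randomness. Then $X_u'$ is independent of $Y^-$ and the earlier randomness together, and these determine $X_1',\dots,X_{u-1}'$.
\end{proof}

Suppose that words have been placed on the intervals $I_u\subset[1,n]$, which we call pieces. The \emph{piece graph} is the graph of Definition \ref{def:graph} for the suffixes of these words, each suffix stopping at the end of its piece. This rule ignores the order of the pieces. So if the words are IID, the matrix of link counts between pieces is \emph{exchangeable}: its law is invariant under a simultaneous permutation of rows and columns.

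Let $L_i$ denote the match lengths of the original string. Call a position $i$ \emph{bad} unless $[i,i+L_i-1]$ lies within one piece and the new letters agree with the old ones there. If neither $i$ nor $j$ is bad, then the first disagreement between $x_i^n$ and $x_j^n$ occurs inside both of these intervals, so $s(i,j)$ is unchanged. Thus Lemma \ref{lem:compare} applies with $J$ the set of bad positions. For the coupling of Lemma \ref{lem:couple},
\begin{equation}\label{eq:bad}
\ep|J|\le(n-m\ell)+m\sum_{d=1}^{\ell}\left(\beta(d)+\max_i\pr(L_i>d)\right).
\end{equation}
When $\beta$ is summable, Lemma \ref{lem:tail} shows that the sum is $O(\log^2n)$.

This leaves an obstacle. Making $m$ pieces independent alters about $m$ links, up to logarithms. The fluctuations may be as small as $\sqrt n$, so this bound is useful only for $m\ll\sqrt n$. On the other hand, the degree bound of Lemma \ref{lem:degree} yields a Gaussian limit only when the pieces are shorter than $\sqrt n$, that is for $m\gg\sqrt n$.

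We therefore cut twice, first into $n^{1/2-\epsilon}$ long pieces and then into $n^{1/2+\epsilon}$ short ones. The second cutting may alter more than $\sqrt n$ links, but the alterations are exchangeable over the long pieces. They cancel as long as they do not pile up between a few pairs of pieces. Lemma \ref{lem:spread} rules this out, by covering the links with three further exchangeable graphs.

\section{Real-valued data}\label{sec:real}

The extension of crossing counts to Euclidean matches was proposed in \cite[Section 7]{johnson}. The null law is unchanged.

\begin{theorem}\label{thm:real}
Let $X$ be a stationary real-valued process with $\beta(k)=O(k^{-p})$ for some $p>1$. Suppose that the conditional law of $X_1$ given $(X_t)_{t\le0}$ has a density bounded by a constant. Fix $d\ge1$ and put $y_i=X_i^{i+d-1}$ for $1\le i\le n$. Link $i$ to the $j\ne i$ that minimises the Euclidean distance $|y_i-y_j|$. Then all the conclusions of Theorem \ref{thm:main} hold.
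\end{theorem}
\begin{proof}
The proof in Appendix \ref{app:main} uses the nature of the links only through the four lemmas of Section \ref{sec:match}, so we supply their analogues. Set $s(i,j)=-|y_i-y_j|$ and $L_i=d$. In a piece graph, omit the positions whose window leaves the piece.

Lemma \ref{lem:compare} holds as before, and the bounds on $L_i$ are now trivial. In every graph used in the proof the points are almost surely distinct. Two points with the same nearest neighbour subtend an angle of at least $\pi/3$ there, so in-degrees are bounded by a constant depending on $d$.

Lemma \ref{lem:long} is used only to show that $o_\pr(n)$ links have length at most $\sqrt n$. Put $r=n^{-0.9/d}$. A fixed cube contains only $O(n^{0.9})$ points that have no other point within distance $r$, and a large cube contains most of the points. So all but $o_\pr(n)$ links have $|y_i-y_{T_i}|\le r$. Conditioning successively on the coordinates of the later window gives $\pr(|y_i-y_j|\le r)\le Cr^d$ for $i\ne j$. The expected number of such pairs with $|i-j|\le\sqrt n$ is therefore $O(n^{0.6})$.
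\end{proof}

\section{Discussion}

The longest-match graph gives a test with asymptotically exact level whenever the source is non-constant and $\beta(k)=O(k^{-p})$ for some $p>1$. The test is consistent against all changes between ergodic sources that do not both have zero entropy. Several questions remain.

\begin{enumerate}
\item The boundary case $p=1$ is open. We also do not know whether summability of $\beta$ is enough.
\item Theorem \ref{thm:main} concerns one combination of the CRECHE processes, with links inside blocks removed. It does not give limits for $\psi_{LR}$ and $\psi_{RL}$ separately. These also involve the in-degrees and the number of very short links.
\item The results are asymptotic. We give no rate of convergence and no simulations, so the accuracy of $P_n$ for moderate $n$ is untested. Power against sources that approach each other as $n$ grows is also not treated.
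\item The proof relies mainly on three properties: links survive the deletion of other points, in-degrees are small, and most links are long. It is natural to try it on other similarity graphs.
\end{enumerate}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Matchings in an exchangeable setting}

Let $m\ge4$. Call an $m\times m$ matrix \emph{centred} if it is symmetric, with zero diagonal and zero row sums. For symmetric $w$ with zero diagonal, define $\wt w$ by \eqref{eq:centre} with $m$ in place of $K$. This is the orthogonal projection onto the centred matrices. Its kernel consists of the matrices with off-diagonal entries $f_u+f_v$.

Let $\pi$ be a uniform random permutation, and write $a^\pi_{uv}=a_{\pi(u)\pi(v)}$. Let $\GG$ be the continuous zero-mean Gaussian process on $[0,1]$ with covariance $s^2(1-t)^2$ for $s\le t$. Comparing covariances shows that $\GG(t)/(t^2+(1-t)^2)$ is the right side of \eqref{eq:main}.

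The first part of the next lemma is a form of Mantel's variance formula \cite{mantel}. The third is a functional limit theorem under a condition of the type used by de Jong \cite{dejong}.

\begin{lemma}\label{lem:perm}
Let $a$ be centred, and put $Q_a(k)=\sum_{u<v\le k}a^\pi_{uv}$.
\begin{enumerate}
\item For any matrix $h$, $\ep\langle a^\pi,h\rangle^2\le8\|a\|^2\|h\|^2/m^2$.
\item $\ep\max_kQ_a(k)^2\le C\|a\|^2$.
\item Along any sequence with $\|a\|_\op/\|a\|\to0$, we have $\sqrt2\,Q_a(\lfloor mt\rfloor)/\|a\|\convd\GG(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By projecting, we may take $h$ centred. The sum of $a_{uv}a_{u'v'}$ over $u\neq v$, $u'\neq v'$ splits according to whether the two pairs share two, one or no indices. The three parts are $2\|a\|^2$, $-4\|a\|^2$ and $2\|a\|^2$, and the same holds for $h$. Therefore
\[
\ep\langle a^\pi,h\rangle^2=\frac{\|a\|^2\|h\|^2}{m(m-1)}\left(2+\frac4{m-2}+\frac4{(m-2)(m-3)}\right)=\frac{2\|a\|^2\|h\|^2}{m(m-3)}.
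\]

2. Generate $\pi$ by sorting independent uniform variables $U_1,\dots,U_m$ on $[0,1]$. The processes $\xi_u(t)=1-\I(U_u>t)/(1-t)$ are independent martingales, with mean zero and variance $t/(1-t)$. Since the rows of $a$ sum to zero,
\[
Y(t):=\sum_{u<v}a_{uv}\I(U_u\le t,\,U_v\le t)=(1-t)^2M(t),
\]
where $M=\sum_{u<v}a_{uv}\xi_u\xi_v$. This is a martingale with $\ep M(t)^2=\|a\|^2t^2/(2(1-t)^2)$.

The zero row sums also give $Y(t)=\sum_{u<v}a_{uv}\I(U_u>t,\,U_v>t)$, so the law of $Y$ is symmetric under time reversal. For $\delta\le1/2$, Doob's inequality now gives
\begin{equation}\label{eq:ends}
\ep\sup_{t\le\delta}Y(t)^2=\ep\sup_{t\ge1-\delta}Y(t)^2\le C\delta^2\|a\|^2.
\end{equation}
We have $Q_a(k)=Y(U_{(k)})$, where $U_{(k)}$ is the $k$th order statistic. Taking $\delta=1/2$ proves the claim.

3. Normalise so that $\|a\|=1$, and work on $[0,t_0]$ with $t_0<1$, where the $\xi_u$ are bounded. Put $\zeta_u=\sum_va_{uv}\xi_v$ and $r_u=\sum_va_{uv}^2$. Then $r_u\le\|a\|_\op^2$, $\sum_ur_u=1$ and $\ep\zeta_u^4\le Cr_u^2$.

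The martingale $\xi_u$ makes a jump of size $1/(1-s)$ at rate $\I(U_u>s)/(1-s)$, and $dM=\sum_u\zeta_u(s-)\,d\xi_u$. So the expected sum of the fourth powers of the jumps of $M$ is at most $C\sum_ur_u^2\to0$. Also
\[
\langle M\rangle_t=\int_0^t\frac{F(s)}{(1-s)^3}\,ds,\qquad F(s)=\sum_u\zeta_u(s)^2I_u,
\]
where $I_u=\I(U_u>s)$. We have $\ep F(s)=s$.

Let $F_w$ be $F$ computed with row and column $w$ of $a$ set to zero. It does not depend on $U_w$, and
\[
F-F_w=\zeta_w^2I_w+2\xi_w\sum_ua_{wu}\zeta_uI_u-\xi_w^2\sum_ua_{wu}^2I_u .
\]
Since $I_u=(1-s)(1-\xi_u)$, the middle sum equals
\[
(1-s)\Big(\sum_v(a^2)_{wv}\xi_v-\sum_{u\ne v}a_{wu}a_{uv}\xi_u\xi_v\Big).
\]
Its second moment is at most $C\sum_v(a^2)_{wv}^2+C\sum_ua_{wu}^2r_u$. The Efron--Stein inequality gives
\[
\var F(s)\le\sum_w\ep(F-F_w)^2\le C\Big(\mathrm{tr}\,a^4+\sum_ur_u^2\Big)\le C\|a\|_\op^2\to0.
\]
Hence $\langle M\rangle_t\to t^2/(2(1-t)^2)$ in probability.

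By the martingale functional central limit theorem \cite[Theorem 7.1.4]{ethier}, $\sqrt2M$ converges on $[0,t_0]$ to Brownian motion run at time $t^2/(1-t)^2$. With \eqref{eq:ends}, this gives $\sqrt2Y\convd\GG$ on $[0,1]$. Finally, the hypothesis forces $m\to\infty$, so $\max_k|U_{(k)}-k/m|\to0$ in probability. As $\GG$ is continuous, the result follows.
\end{proof}

Next we merge pieces into blocks.

\begin{lemma}\label{lem:merge}
Let $m=Kq$ with $K\ge4$. Let $w$ be a symmetric $m\times m$ matrix with zero diagonal, and put $a=\wt w$. Split the indices into $K$ consecutive groups of size $q$. Form $W$ by summing $w^\pi$ over pairs of distinct groups, and define $Q$ and $\sg$ from $W$ as in Definition \ref{def:stat}.
\begin{enumerate}
\item $\ep\,\sg^2+\ep\max_kQ(k)^2\le C\|w\|^2$.
\item If $K,q\to\infty$ and $\|a\|_\op/\|a\|\to0$, then $\sqrt2\,\sg/\|a\|\to1$ in probability, and $\sqrt2\,Q(\lfloor Kt\rfloor)/\|a\|\convd\GG(t)$.
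\end{enumerate}
\end{lemma}
\begin{proof}
Merging preserves the form $f_u+f_v$, so we may replace $w$ by $a$. Let $A$ be the $K\times K$ matrix of group sums of $a^\pi$, including its diagonal entries $d_u=A_{uu}$. Put $D_k=d_1+\dots+d_k$. The rows of $A$ sum to zero, so for $u\ne v$,
\[
\wt W_{uv}=A_{uv}+\frac{d_u+d_v}{K-2}-\frac{D_K}{(K-1)(K-2)}.
\]
Consequently
\[
\|\wt W-A\|^2\le C\sum_ud_u^2,\qquad|Q(k)-Q_a(kq)|\le C\max_l|D_l|.
\]

Part 1 of Lemma \ref{lem:perm} gives $\ep A_{uv}^2\le8\|a\|^2/K^2$ and $\ep(D_l-D_k)^2\le8\|a\|^2(l-k)/K^2$ for $k<l$. The Rademacher--Menshov inequality \cite{serfling} states that increments with second moments at most $c(l-k)$ imply $\ep\max_kD_k^2\le CcK\log^2K$. Thus
\[
\ep\|A\|^2\le8\|a\|^2,\qquad \ep\sum_ud_u^2\le\frac{8\|a\|^2}K,\qquad\ep\max_kD_k^2\le\frac{C\|a\|^2\log^2K}{K}.
\]
With Lemma \ref{lem:perm}, this proves part 1 and the convergence of $Q$. Since $2\sg^2=\|\wt W\|^2$, it remains to show that $\|A\|\to1$ in probability when $\|a\|=1$.

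Draw multinomial group sizes $N_1,\dots,N_K$, with total $m$ and equal probabilities, independently of $\pi$. Reach these sizes by moving $\sum_u(N_u-q)^+$ of the $m$ places to other groups, without looking at $\pi$. The expected number moved is at most $K\sqrt q$. Let $A'$ be the new matrix of group sums. Applying part 1 of Lemma \ref{lem:perm} to each entry of $A-A'$ gives $\ep\|A-A'\|^2\le C/\sqrt q$.

In $A'$, the indices of $a$ are assigned to groups independently and uniformly. Let $e_u\in\mathbb{R}^K$ be the indicator vector of the group of $u$, minus its mean. The $e_u$ are independent, with norm at most $1$ and covariance at most $K^{-1}$ times the identity. As $a$ is centred, $A'=\sum_{u\ne v}a_{uv}e_ue_v^{T}$. Expanding the square gives $\ep\|A'\|^2=1-1/K$.

Write $A'=A_w+e_wz_w^T+z_we_w^T$ with $z_w=\sum_va_{wv}e_v$. Neither $A_w$ nor $z_w$ depends on $e_w$, and
\[
\|A'\|^2-\|A_w\|^2=4e_w^TA_wz_w+O(|z_w|^2).
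\]
We have $\ep|z_w|^4\le3r_w^2$, where $r_w=\sum_va_{wv}^2$. Jensen's inequality gives $\ep\|A_w\|^4\le\ep\|A'\|^4$. By the Efron--Stein and Cauchy--Schwarz inequalities, $\nu=\var\|A'\|^2$ satisfies
\[
\nu\le C\sum_w\left(\frac{\ep\big[\|A_w\|^2|z_w|^2\big]}{K}+r_w^2\right)\le\frac{C\sqrt{\nu+1}}{K}+C\|a\|_\op^2 .
\]
Hence $\nu\to0$, which completes the proof.
\end{proof}

An exchangeable random matrix $w$ has the same law as $w^\pi$, with $\pi$ independent of $w$. So both lemmas apply to exchangeable matrices by conditioning on $w$. It is then enough that $\|a\|_\op/\|a\|\to0$ in probability.

\subsection{Matchings in a mixing setting}

Choose $\kappa$ and $\epsilon$ with
\[
\frac1{1+p}<\kappa,\qquad0<\epsilon<\eta,\qquad\kappa+4\epsilon<\frac12,
\]
and put $g=\lceil n^\kappa\rceil$. Note that $(n/g)\beta(g)$ tends to zero as a power of $n$.

Cut each block into $q_1=\lceil n^{1/2-\epsilon}/K\rceil$ \emph{long pieces} of length $\ell_1=\lfloor b/q_1\rfloor$. Cut each long piece into $q_2=\lceil n^{2\epsilon}\rceil$ \emph{short pieces} of length $\ell_2=\lfloor\ell_1/q_2\rfloor$. In both cases the remainder is left unused at the right-hand end. There are $m_1\asymp n^{1/2-\epsilon}$ long pieces and $m_2\asymp n^{1/2+\epsilon}$ short pieces, and $\ell_2\asymp n^{1/2-\epsilon}$. The two cuttings leave fewer than $m_1$ and $m_1+m_2$ positions unused.

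Use Lemma \ref{lem:couple} to place IID words on the long pieces. Then apply it again inside each of these words, independently, to place IID words on the short pieces. Let $G$ be the match graph of $X$, and let $G_1$ and $G_2$ be the two piece graphs. Let $J_1$ and $J_2$ be the corresponding sets of bad positions, both defined relative to $X$.

By \eqref{eq:bad}, $\ep|J_1|=O(m_1\log^2n)$. The same count, allowing for disagreements from both couplings, gives $\ep|J_2|=O(m_2\log^2n)$. By Lemmas \ref{lem:degree} and \ref{lem:compare},
\begin{equation}\label{eq:diff}
G\text{ and }G_i\text{ differ in }O_\pr(m_i\log^3n)\text{ links}\qquad(i=1,2).
\end{equation}

Let $w_1$ and $w_2$ be the $m_1\times m_1$ matrices that count the links of $G_1$ and $G_2$ between distinct \emph{long} pieces.

\begin{lemma}\label{lem:spread}
Whp, every entry of $w_1$ and $w_2$ is at most $Cn^{\kappa+3\epsilon}\log n$.
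\end{lemma}
\begin{proof}
We have $L_{i+1}\ge L_i-1$. So if some $L_i>g$, then $L_{i'}>g/2$ for some multiple $i'$ of $\lfloor g/2\rfloor$. By Lemma \ref{lem:tail} and a union bound, whp all $L_i\le g$. Since $m_1+m_2=O(n/g)$, whp all the variables $\tau_u$ of both couplings are also at most $g$.

Let $B$ be the set of positions that lie in no short piece, or lie within distance $g$ of an end of one. On the event just described, $J_1\cup J_2\subset B$. For $i,j\notin B$, the value $s(i,j)$ is then the same in $G$, $G_1$ and $G_2$, and it is the value for the words $X_i^{i+g-1}$ and $X_j^{j+g-1}$.

A long piece has $O(q_2g)$ positions within distance $4g$ of $B$. The links that touch these positions contribute $O(q_2g\Delta)$ to any entry, which is within the claimed bound. It remains to count the other links.

For $c\in\{0,1,2\}$, call the intervals $[6gl+2gc,\ 6gl+2gc+4g)$ that lie in $[1,n]\setminus B$ the \emph{$c$-runs}. Let $\Gamma_c$ be the graph of the words $X_i^{i+g-1}$, with $i$ ranging over the $c$-runs. A position further than $4g$ from $B$ lies in a $c$-run for two of the three values of $c$. So any two such positions lie in $c$-runs for a common value of $c$. By part 1 of Lemma \ref{lem:compare}, a link of $G_1$ or $G_2$ between them is also a link of $\Gamma_c$. It therefore suffices to bound the number of links of each $\Gamma_c$ between two long pieces.

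Fix $c$. There are $N\asymp n/g$ runs. Each lies in one long piece, and a long piece contains at most $CN/m_1$ of them. Extend each run by $g$ positions on both sides, and apply Lemma \ref{lem:couple} to the resulting disjoint intervals. Outside an event of probability $N\beta(g)\to0$, the letters that determine $\Gamma_c$ agree with those of IID words. We may thus assume that $\Gamma_c$ is exchangeable over runs.

Fix two distinct long pieces, and put $k=\lceil n^{3\epsilon}\rceil$. The graph $\Gamma_c$ has at most $n$ links. So the probability that $k$ of them go from the first piece to the second, and have $2k$ distinct runs as their ends, is at most
\[
\frac{n^k}{k!}\left(\frac C{m_1}\right)^{2k}\le\left(Cn^{-\epsilon}\right)^k .
\]
Whp this happens for no pair of long pieces.

For each pair, now take a maximal family of such links with distinct end runs. It has fewer than $k$ members. By maximality, every link from the first piece to the second touches one of its end runs. Whp each run touches at most $4g(1+\Delta)$ links, so the total is at most $8kg(1+\Delta)$.
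\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $Q_i$ and $\sg_i$ for the statistics of Definition \ref{def:stat} computed from $G_i$. We pass from $G$ to $G_1$, then to $G_2$, and then find the limit for $G_2$.

\begin{enumerate}
\item Since $m_1\log^3n=o(\sqrt n)$, \eqref{eq:diff} gives
\[
\max_k|Q(k)-Q_1(k)|+|\sg-\sg_1|=o_\pr(\sqrt n).
\]

\item Each long piece carries its own word and the words on its short pieces. These collections are IID across long pieces, so $w_1-w_2$ is exchangeable. By \eqref{eq:diff}, the absolute values of its entries sum to $O_\pr(n^{1/2+\epsilon}\log^3n)$. With Lemma \ref{lem:spread}, this gives
\[
\|w_1-w_2\|^2=O_\pr\left(n^{1/2+\kappa+4\epsilon}\log^4n\right)=o_\pr(n).
\]
Merging and centring are linear. So part 1 of Lemma \ref{lem:merge}, applied to $w_1-w_2$, gives
\[
\max_k|Q_1(k)-Q_2(k)|+|\sg_1-\sg_2|=o_\pr(\sqrt n).
\]

\item Let $w$ count the links of $G_2$ between distinct \emph{short} pieces. This matrix is exchangeable. Put $a=\wt w$. Whp the row sums of $w$ are at most $R:=\ell_2(1+\Delta)=o(\sqrt n)$. Then $\|w\|_\op\le R$, and the entries of $w-a$ are $O(R/m_2)$. Hence $\|w-a\|\le CR$ and $\|a\|_\op\le CR$.

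By Lemma \ref{lem:long} and \eqref{eq:diff}, $n-o_\pr(n)$ links of $G_2$ join distinct short pieces. The entries of $w$ are non-negative integers, so
\[
\|w\|^2\ge\sum_{u,v}w_{uv}=2n-o_\pr(n).
\]
Thus $\|a\|^2\ge2n-o_\pr(n)$, and $\|a\|_\op/\|a\|\to0$ in probability. Part 2 of Lemma \ref{lem:merge} gives $Q_2(\lfloor Kt\rfloor)/\sg_2\convd\GG(t)$ and $\sg_2^2\ge n-o_\pr(n)$.
\end{enumerate}

The three steps together give $Q(\lfloor Kt\rfloor)/\sg\convd\GG(t)$, which is \eqref{eq:main}, and the lower bound on $\sg^2$. The time change in \eqref{eq:main} maps $[0,1]$ onto itself, so $Z_n\convd\sup B^\circ$. As $\pr(\sup B^\circ>z)=e^{-2z^2}$, the $p$-value is asymptotically uniform.

Finally, Lemma \ref{lem:spread} gives $\|w_1\|^2=O_\pr(n^{1+\kappa+4\epsilon})$. By part 1 of Lemma \ref{lem:merge} and step 1, the same bound holds for $\sg^2$. We can take $\kappa+4\epsilon$ as close to $1/(1+p)$ as we wish.
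\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

We add rare runs of a third letter to a sequence of fair bits. Two runs longer than $\sqrt n$ link to each other, and produce a jump in $Q/\sg$.

Increasing $p$ only strengthens the claim, so assume $3/4<p<1$. Put $\theta=1/(1+p)\in(1/2,4/7)$. Let $n_1<n_2<\cdots$ be cubes, chosen inductively to grow fast enough, and put $\ell_j=\lfloor n_j^\theta\rfloor$.

Independently for each $t\in\mathbb{Z}$ and $j\ge1$, lay down the \emph{level $j$ interval} $[t,t+\ell_j)$ with probability $1/n_j$. Set $X_t=2$ if $t$ is covered, and otherwise let $X_t$ be an independent fair bit. We require $\sum_j\ell_j/n_j<1$, so that $X$ is non-constant.

Resampling the intervals that start at times $t\le0$ leaves $(X_t)_{t\ge k}$ unchanged, unless an old or a new one reaches $k$. Since $\ell_j/n_j\le\ell_j^{-p}$, we get
\[
\beta(k)\le2\sum_{j:\,\ell_j>k}\frac{\ell_j}{n_j}=O(k^{-p}).
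\]

Now put $n=n_j$, $\ell=\ell_j$ and $g=\lceil n^{1/4}\rceil$, and let $j\to\infty$. Call the source built from the levels below $j$ the \emph{background}. It has a finite range of dependence, and it is fixed before $n_j$ is chosen. By Theorem \ref{thm:main} and Lemma \ref{lem:tail}, we can choose $n_j$ so large that whp the background has $\sg=o(\ell)$ and all its match lengths are at most $g$. In particular, its runs of $2$s have length at most $g$. We choose the later $n_i$ so large that whp no higher level meets $[1,n]$.

\begin{enumerate}
\item \emph{One entry of $\wt W$ is large.} The number of level $j$ intervals that meet $[1,n]$ is asymptotically Poisson with mean $1$, and $\ell=o(b)$. So the following event $E$ has probability bounded below. Exactly two such intervals meet $[1,n]$, they lie inside distinct blocks $u$ and $v$, and the two separate runs of $2$s that contain them are followed by the same bit.

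On $E$, for each $g<d\le\ell$, the word formed by $d$ copies of $2$ and then this bit occurs exactly twice. Its two starting positions link to each other. Hence $W_{uv}\ge2(\ell-2g)$. Centring changes an entry by $O(b\Delta/K)=o(\ell)$, so $\wt W_{uv}\ge\ell$.

\item \emph{On $E$ we have $\sg=O_\pr(\ell)$.} Compare the graph with that of the background. Lemma \ref{lem:compare} applies with $J$ the set of positions within distance $g$ of a level $j$ interval, and $|J|=O(\ell)$. The set $J$ is independent of the background, and contains each position with probability $O(\ell/n)$. So $O_\pr(\ell)$ background links end in $J$.

Consider next the new links from some $i\notin J$ into $J$. Those that end within distance $2g$ of an end of an interval number $O(g\Delta)$. For each of the others, the target begins with more than $g$ copies of $2$. The suffix at $i$ begins with $d\le g$ copies of $2$, followed by a bit or by the end of the string. The match has length $d$ and is a longest one, so no other suffix begins in this way. There are at most $3(g+1)$ such $i$. In total $O_\pr(\ell)$ links change, which proves the claim.

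\item \emph{The matrix is nearly exchangeable.} Apply Lemma \ref{lem:couple} with the $K$ blocks as pieces. By \eqref{eq:bad} and Lemma \ref{lem:tail}, this changes $O_\pr(Kb^{1-p}\log^3n)$ links. That is $o_\pr(\sqrt n)$, because $p>3/4$. So we may replace $\wt W$ by an exchangeable centred matrix $a$. By steps 1 and 2, there is a $c>0$ such that, with probability bounded below, some entry satisfies $|a_{uv}|\ge\max(\ell/2,\,c\|a\|)$.

\item \emph{There is a jump.} Condition on such a matrix, and order its indices by independent uniform variables $U_w$. When $v$ enters, $Q_a$ jumps by $\sum_wa_{wv}\I(U_w<U_v)$. Given all the variables except $U_u$, this takes two values that differ by $a_{uv}$. If $U_v\in[1/4,3/4]$, each value has conditional probability at least $1/4$. So with probability at least $1/8$, the jump has size at least $|a_{uv}|/2$.
\end{enumerate}

Along the sequence $n_j$, the process $Q/\sg$ therefore has a jump of size bounded below, with probability bounded below. It cannot converge to a continuous process, so \eqref{eq:main} fails. \hfill$\square$

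\begin{thebibliography}{99}

\bibitem{berbee} H.~C.~P. Berbee. \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematical Centre Tracts 112, Amsterdam, 1979.

\bibitem{chen} H.~Chen. Change-point detection for multivariate and non-Euclidean data with local dependency. arXiv:1903.01598, 2019.

\bibitem{chenzhang} H.~Chen and N.~Zhang. Graph-based change-point detection. \emph{Ann. Statist.}, 43:139--176, 2015.

\bibitem{chuchen} L.~Chu and H.~Chen. Asymptotic distribution-free change-point detection for multivariate and non-Euclidean data. \emph{Ann. Statist.}, 47:382--414, 2019.

\bibitem{dejong} P.~de Jong. A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields}, 75:261--277, 1987.

\bibitem{ethier} S.~N. Ethier and T.~G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{friedman} J.~H. Friedman and L.~C. Rafsky. Multivariate generalizations of the Wald--Wolfowitz and Smirnov two-sample tests. \emph{Ann. Statist.}, 7:697--717, 1979.

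\bibitem{goldstein} S.~Goldstein. Maximal coupling. \emph{Z. Wahrsch. Verw. Gebiete}, 46:193--204, 1979.

\bibitem{henze} N.~Henze. A multivariate two-sample test based on the number of nearest neighbor type coincidences. \emph{Ann. Statist.}, 16:772--783, 1988.

\bibitem{johnson} O.~Johnson, D.~Sejdinovic, J.~Cruise, A.~Ganesh and R.~Piechocki. Non-parametric change-point detection using string matching algorithms. arXiv:1106.5714, 2011.

\bibitem{mantel} N.~Mantel. The detection of disease clustering and a generalized regression approach. \emph{Cancer Res.}, 27:209--220, 1967.

\bibitem{ornstein} D.~S. Ornstein and B.~Weiss. Entropy and data compression schemes. \emph{IEEE Trans. Inform. Theory}, 39:78--83, 1993.

\bibitem{rio} E.~Rio. \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer, 2017.

\bibitem{ryabko} D.~Ryabko. Discrimination between B-processes is impossible. \emph{J. Theoret. Probab.}, 23:565--575, 2010.

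\bibitem{ryabko2} D.~Ryabko and B.~Ryabko. Nonparametric statistical inference for ergodic processes. \emph{IEEE Trans. Inform. Theory}, 56:1430--1435, 2010.

\bibitem{schilling} M.~F. Schilling. Multivariate two-sample tests based on nearest neighbors. \emph{J. Amer. Statist. Assoc.}, 81:799--806, 1986.

\bibitem{serfling} R.~J. Serfling. Moment inequalities for the maximum cumulative sum. \emph{Ann. Math. Statist.}, 41:1227--1234, 1970.

\bibitem{shao} X.~Shao and X.~Zhang. Testing for change points in time series. \emph{J. Amer. Statist. Assoc.}, 105:1228--1240, 2010.

\bibitem{sharipov} O.~Sharipov, J.~Tewes and M.~Wendler. Sequential block bootstrap in a Hilbert space with application to change point analysis. \emph{Canad. J. Statist.}, 44:300--322, 2016.

\bibitem{shields} P.~C. Shields. \emph{The Ergodic Theory of Discrete Sample Paths}. American Mathematical Society, 1996.

\bibitem{song} H.~Song. Nonparametric change-point analysis: representations, calibration, and localization. arXiv:2611.32158, 2026.

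\bibitem{stone} C.~J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.}, 5:595--620, 1977.

\bibitem{szekely} G.~J. Sz\'ekely and M.~L. Rizzo. Partial distance correlation with methods for dissimilarities. \emph{Ann. Statist.}, 42:2382--2412, 2014.

\bibitem{theiler} J.~Theiler. Spurious dimension from correlation algorithms applied to limited time-series data. \emph{Phys. Rev. A}, 34:2427--2432, 1986.

\bibitem{zhangshao} Y.~Zhang and X.~Shao. Hypothesis testing for a functional parameter via self-normalization. arXiv:2606.00887, 2026.

\end{thebibliography}

\end{document}
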